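# On the Stationary Points of Kernel Cauchy Ridge Regression: A Transition at Half a Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Cauchy ridge regression (KCRR) is designed for noise that has only a finite logarithmic moment. Its known guarantees concern a global minimizer of a nonconvex objective, whereas local algorithms deliver stationary points. We ask how heavy the noise can be before a stationary point becomes a bad estimator. Let the noise tail decay like $u^{-a}$, let the kernel have capacity exponent $q$, and let the regularization parameter satisfy $\lambda\ge 1/n$. If $a>1/2$, every stationary point obeys the usual oracle inequality of kernel ridge regression. If $a<1/2$, the same holds above the critical value
$$\lambda_c=n^{-\frac{2(1-a)+2aq}{2(1-a)+q}}.$$
Below $\lambda_c$, outliers can hold a local minimizer far from the regression function, and the worst-case error jumps by a power of $n$. For $0<a<1/2$ we determine both the critical value and the additional error up to constant factors. For the Gaussian kernel this obstruction is absent: every stationary point attains the Hölder minimax rate up to logarithms, for every design, every fixed scale parameter and every symmetric unimodal noise.

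## 1 Introduction

Robust regression limits the influence of large residuals so that a regression function can be learned under heavy-tailed noise. The Cauchy loss does this by growing only logarithmically. The resulting empirical risk is not convex, so the estimator that is analyzed and the estimator that is computed may differ.

Most guarantees for kernel methods under heavy tails concern global minimizers. Mollenhauer et al. (2025) treat least squares under finite higher moments, Feng and Wu (2025) treat the Huber loss under a moment of order greater than one, and Kalogridis (2026) obtains rates for general convex losses. Wen, Betken and Koolen (2025) introduce the *kernel Cauchy ridge regressor* (*KCRR*). They prove that its global minimizer is almost minimax-optimal when the noise is symmetric and unimodal with a finite logarithmic moment. They also note that their algorithm is only guaranteed to reach a stationary point, and they accept such a point on empirical grounds.

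There is reason for caution when the noise has no mean. Reeds (1985) showed that the Cauchy location likelihood has false local maxima with a probability that does not vanish as $n\to\infty$. A ridge penalty of order $1/n$ keeps a single remote observation from creating such a point. A kernel model, however, can pass through many outliers at once, and together they might hold the fit in place. We call this effect *pinning*. This paper asks whether the logarithmic moment that protects the global minimizer also protects the stationary points, and if it does not, what does.

Our upper bounds test the gradient against the direction from a good approximant to the candidate. For the Cauchy loss, the mean of this test controls the truncated $L_2$-risk on the whole space. Its summands are unbounded below, since an outlier just beyond a fitted value of size $U$ contributes about $-U$. We treat each dyadic level $U$ with its own Gaussian perturbation. Our lower bound uses a kernel whose objective contains many two-state coordinates, and their states encode the positions of outliers in binary.

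We make the following contributions.

*(i)* For every bounded kernel and design, we prove an oracle inequality for all stationary and approximately stationary points. It has the classical form when the tail index exceeds $1/2$, as it does for Cauchy noise. For heavier tails it has the classical form when $\lambda\gtrsim\lambda_c$, and it contains an explicit pinning term otherwise.

*(ii)* For every tail index in $(0,1/2)$, we construct local minimizers showing that $\lambda_c$ and the pinning term are sharp up to constants. A local minimizer can have constant error although the regression function is zero and the classical bound tends to zero.

*(iii)* For the Gaussian kernel, we show that all stationary points attain the rate $(n^{-1}\log^{d+1}n)^{2\alpha/(2\alpha+d)}$ over $\alpha$-Hölder functions. No moment is needed, the scale parameter is arbitrary, and gradient descent attains the rate in polynomially many steps.

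Section 2 describes the setting. Section 3 states the results and compares them with earlier work. Section 4 contains the error analysis, Section 5 the proofs, and Section 6 the conclusion.

## 2 Robust Regression: Stationary Points of KCRR

We fix the model in Section 2.1 and the assumptions in Section 2.2. Section 2.3 gives the property of the Cauchy loss on which the analysis rests, and Section 2.4 defines the objective.

### 2.1 Robust Regression

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f^*(X)+\epsilon,\qquad \|f^*\|_\infty\le M,$$
and $\epsilon$ is independent of $X$. The law $P_X$ of $X$ on $\mathcal X$ is arbitrary. We write $P$ and $P_n$ for population and sample means, and $\mathbb E_\epsilon$ for the mean over $\epsilon$ alone. The error of $f$ is measured by
$$\mathcal E(f):=P\big[(f-f^*)^2\wedge1\big].$$
If $\bar f$ denotes $f$ clipped to $[-M,M]$, then
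$$\|\bar f-f^*\|_{L_2(P_X)}^2\le(1\vee4M^2)\,\mathcal E(f).\tag{1}$$
The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### 2.2 Noise and Kernel Assumptions

**Assumption 2.1 (Symmetric Unimodal Noise).** The noise has an even density $p$ that is non-increasing on $(0,\infty)$.

**Assumption 2.2 (Tail Exponent).** We have $\mathbb E\log(1+\epsilon^2)<\infty$. Moreover, for some $a\in[0,1]$ and $c_a<\infty$,
$$S(u):=\mathbb P(|\epsilon|>u)\le c_au^{-a}\qquad\text{for all }u>0.$$

The case $a=0$ is exactly the generalized Cauchy noise assumption of Wen et al. (2025). Cauchy noise has $a=1$, and Pareto noise with shape parameter $\zeta\ge1$ has $a=1/\zeta$.

Let $H$ be a separable reproducing kernel Hilbert space (RKHS) with norm $\|\cdot\|$ and a measurable kernel satisfying $k(x,x)\le1$. Then $\|f\|_\infty\le\|f\|$. Let $(e_j)$ be an orthonormal basis of $H$ consisting of eigenvectors of the covariance operator $\Sigma:=P[k(X,\cdot)\otimes k(X,\cdot)]$, with eigenvalues $\nu_j=Pe_j^2$. Define
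$$\Gamma(\kappa):=\log\det(I+\Sigma/\kappa)=\sum_j\log(1+\nu_j/\kappa).$$

**Assumption 2.3 (Capacity).** For some $q\in(0,1]$ and $c_q<\infty$, we have $\Gamma(\kappa)\le c_q\kappa^{-q}$ for all $\kappa>0$.

This always holds with $q=c_q=1$. It holds with $q<1$ if $\nu_j\lesssim j^{-1/q}$.

### 2.3 The Cauchy Loss Function

The Cauchy loss of a residual $r$ is $\sigma^2\log(1+r^2/\sigma^2)$. Dividing responses and regressors by $\sigma$ leaves the regularization parameter unchanged. We therefore take $\sigma=1$, and the results apply to every fixed $\sigma>0$. Put
$$\psi(r):=\frac r{1+r^2},\qquad g(u):=\mathbb E\,\psi(u-\epsilon).$$
We often use $|\psi(r)|\le\min\{1/2,1/|r|\}$ and $|\psi'|\le1$.

**Lemma 2.4 (Global Drift).** Under Assumption 2.1 there is $c_0\in(0,1/6]$ such that $u\,g(u)\ge c_0(u^2\wedge1)$ for all $u\in\mathbb R$.

Such an inequality forces the expected loss to grow at least logarithmically. The Cauchy loss thus has the slowest growth for which it can hold, and it fails for bounded losses such as the correntropy loss.

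### 2.4 Kernel Cauchy Ridge Regression

Throughout, $\lambda\in[1/n,1]$ and $\mu:=n\lambda\ge1$. The objective and its gradient in $H$ are
$$J(f):=\lambda\|f\|^2+P_n\log\big(1+(Y-f(X))^2\big),$$
$$\nabla J(f)=2\lambda f+2P_n\big[\psi(f(X)-Y)\,k(X,\cdot)\big].$$
A *stationary point* is a zero of $\nabla J$. Equivalently, it is a fixed point of reweighted least squares with the usual weights $1/(1+r_i^2)$, where the $r_i$ are the residuals. The objective is unclipped, as in the computations of Wen et al. (2025, Section 5.1). Unlike their implementation, it has no unpenalized intercept.

**Lemma 2.5 (Approximate Stationarity).** Gradient descent on $J$ with step size $1/4$, started at $0$, produces within $2n^3$ steps an iterate with $\|\nabla J(f)\|^2\le\lambda/n$.

## 3 Main Results and Statements

Section 3.1 gives the oracle inequality, and Section 3.2 gives the matching lower bound. Section 3.3 derives convergence rates, and Section 3.4 relates the results to the literature.

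### 3.1 Oracle Inequality for All Stationary Points

Let $A(\lambda):=\min_{f\in H}\{P(f-f^*)^2+\lambda\|f\|^2\}$ be the approximation error. For $a<1/2$, define
$$\theta:=\frac{2(1-a)+2aq}{2(1-a)+q},\qquad\lambda_c:=n^{-\theta},$$
$$U_-:=(n\lambda)^{\frac1{1-2a}},\qquad U_+:=(n\lambda^{1+q})^{-\frac1{1+2aq}}.$$
The two levels $U_\pm$ cross at $\lambda_c$, since
$$\frac{U_-}{U_+}=\Big(\frac\lambda{\lambda_c}\Big)^{\frac1{1-2a}+\frac{1+q}{1+2aq}}.\tag{2}$$
For $a>1/2$ we put $\theta:=1$.

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold with $a\ne1/2$. There is a constant $C\ge1$, depending only on the noise law, $a$, $q$, $c_q$ and $M$, with the following property. For every $\lambda\in[1/n,1]$ and $\tau\ge1$, with probability at least $1-4e^{-\tau}$, all $f\in H$ satisfy
$$\mathcal E(f)+\lambda\|f\|^2\le C\Big(\tau A(\lambda)+\frac{\lambda^{-q}+\tau^2}n+\Pi+\frac{\|\nabla J(f)\|^2}\lambda\Big),\tag{3}$$
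where the pinning term is
$$\Pi:=\begin{cases}\lambda U_+^2&\text{if }a<1/2\text{ and }\lambda<C\lambda_c,\\[2pt]0&\text{otherwise.}\end{cases}$$

With no assumption on the spectrum, the critical value is $n^{-2/(3-2a)}$. Under the logarithmic moment alone it is $n^{-2/(2+q)}$. Noise with $a=1/2$ is covered by any smaller exponent.

### 3.2 Sharpness of the Critical Value and of the Pinning Term

**Theorem 3.2.** Let Assumption 2.1 hold, and suppose that $p(u)\asymp u^{-1-a}$ as $u\to\infty$ for some $a\in(0,1/2)$. Let $q\in(0,1]$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $1/n\le\lambda\le c\lambda_c$.

There exist a finite set $\mathcal X$, a design $P_X$ and a kernel with $k(x,x)\le1$ that satisfy Assumption 2.3 with $c_q=2/q$. For this design and kernel and for $f^*=0$, with probability at least $1-\delta$ the objective $J$ has a local minimizer $f$ with
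$$\mathcal E(f)\ \ge\ P_X(f\ge1)\ \ge\ c\min\{1,\lambda U_+^2\}.$$

Since $\mathcal E\le1$, this matches the pinning term in (3). That term equals the classical variance term $\lambda^{-q}/n$ multiplied by $U_+^{1-2aq}$, which is a positive power of $n$ already at $\lambda_c$. The worst-case error therefore jumps at the critical value.

For example, let $a=1/4$, $q=1/2$ and $f^*=0$. At $\lambda=Cn^{-7/8}$, every stationary point has error $O(n^{-9/16})$. At $\lambda=cn^{-7/8}$, a local minimizer can have error of order $n^{-3/8}$.

If $\lambda=1/n$ and $1/(2-2a)\le q<1$, the classical bound $n^{q-1}$ tends to zero, while Theorem 3.2 gives a local minimizer with constant error. Letting $a\downarrow0$ also shows that the exponent $2/(2+q)$ cannot be improved under the logarithmic moment alone.

### 3.3 Convergence Rates with respect to the $L_2$-Risk

**Corollary 3.3.** In the setting of Theorem 3.1, suppose that $A(\lambda)\lesssim\lambda^\beta$ for some $\beta\in(0,1]$ with $\beta+q\ge1/\theta$. Choose $\lambda=Cn^{-1/(\beta+q)}$, with $n$ so large that $\lambda\le1$. Then, with probability at least $1-4e^{-\tau}$, every $f$ with $\|\nabla J(f)\|^2\le\lambda/n$ satisfies
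$$\|\bar f-f^*\|_{L_2(P_X)}^2\lesssim\tau^2n^{-\frac\beta{\beta+q}}.$$

This is the usual rate of kernel ridge regression under light-tailed noise (Caponnetto and De Vito, 2007; Steinwart et al., 2009). The logarithmic moment suffices whenever $\beta\ge1-q/2$, which includes $f^*\in H$. If $0<a<1/2$ and $1\le\beta+q<1/\theta$, Theorem 3.2 shows that a local minimizer can miss this rate by a power of $n$ at the same tuning.

The Gaussian kernel has a locality property that its spectrum does not record, and this property removes the need for a tail condition.

**Theorem 3.4.** Let Assumption 2.1 hold. Let $\mathcal X=\mathbb R^d$, let $P_X$ be supported in $[0,1]^d$, and let $f^*$ be bounded and $\alpha$-Hölder with $\alpha\in(0,1]$. Take $k(x,x')=\exp(-|x-x'|^2/\gamma^2)$, and let $n\ge3$, $\gamma,\lambda\in[1/n,1]$ and $\Lambda:=\log^{d+1}n$. Then, with probability at least $1-1/n$, all $f\in H$ satisfy
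$$\mathcal E(f)\le C\Big(\gamma^{2\alpha}+\gamma^{-d}\Big(\lambda+\frac{\Lambda^2}{n^2\lambda}\Big)+\frac{\|\nabla J(f)\|^2}\lambda\Big),$$
where $C$ does not depend on $n$, $\gamma$, $\lambda$ or $P_X$.

In particular, if $\lambda=\Lambda/n\le1$ and $\gamma=\lambda^{1/(2\alpha+d)}$, then every $f$ with $\|\nabla J(f)\|^2\le\lambda/n$ satisfies
$$\|\bar f-f^*\|_{L_2(P_X)}^2\lesssim\Big(\frac{\log^{d+1}n}n\Big)^{\frac{2\alpha}{2\alpha+d}}.$$

Up to the logarithm, this is the minimax rate under Cauchy noise (Zhao and Yang, 2023). By Lemma 2.5, gradient descent attains it in polynomially many steps.

### 3.4 Comparison with Existing Results

#### 3.4.1 Comparison with Results for Global Minimizers

Theorems 3.4 and 3.5 of Wen et al. (2025) concern a global minimizer of a clipped objective with the Gaussian kernel. They assume a logarithmic moment, require $\sigma$ to exceed both $4M$ and a noise-dependent constant, and lose an arbitrarily small power of $n$. Our Theorem 3.4 covers every stationary point of $J$, needs neither condition, and loses only a logarithmic factor. Theorems 3.1 and 3.2 determine how far such a guarantee extends to other kernels.

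#### 3.4.2 Comparison with Results for Stationary Points

In parametric models, guarantees for stationary points were developed by Loh and Wainwright (2015), Loh (2017), Mei et al. (2018) and Elsener and van de Geer (2018). We take from this literature the idea of testing the gradient against the direction of the error. Its results for redescending losses restrict the parameter to a bounded set or to a neighborhood of the truth. Montanari and Saeed (2026) describe the local minima of robust regression for Gaussian designs in the proportional regime, assuming a finite noise variance. For kernels, Guo et al. (2018) analyze a particular gradient descent trajectory with a scale parameter that grows with $n$.

Our bounds hold on the entire RKHS, for arbitrary designs and a fixed scale parameter. The absence of a norm constraint matters, because the local minimizers in Theorem 3.2 take values that grow like a power of $n$. The closest precedent for these minimizers is Reeds (1985). We are not aware of earlier work in which the tail index $1/2$, the value $\lambda_c$ or the term $\Pi$ plays the role found here.

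## 4 Error Analysis

Fix $f_0\in H$. For $f\in H$, write
$$u:=f-f^*,\qquad v:=f-f_0,\qquad w:=f_0-f^*.$$
The same letters denote the values of these functions at $X$. We have
$$\tfrac12\langle\nabla J(f),v\rangle=P_n[\psi(u-\epsilon)v]+\tfrac\lambda2\big(\|f\|^2+\|v\|^2-\|f_0\|^2\big).$$
The left side is at most $\lambda\|v\|^2/8+\|\nabla J(f)\|^2/(2\lambda)$. Hence
$$P_n[\psi(u-\epsilon)v]+\frac\lambda2\|f\|^2+\frac{3\lambda}8\|v\|^2\le\frac\lambda2\|f_0\|^2+\frac{\|\nabla J(f)\|^2}{2\lambda}.\tag{4}$$
It remains to bound the first term from below. Section 4.1 splits it into a bounded part and a pinning part, which are treated in Sections 4.2 and 4.3. The assumptions of Theorem 3.1 are in force in these sections.

### 4.1 Relationship between the Gradient and the $L_2$-Risk

Let $B\ge4\vee2M$ satisfy $S(B/2)\le1/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-B,B]$, and equal to $0$ outside $[-2B,2B]$. A *level* is a number $U\in\{B,2B,4B,\dots\}$. With $h(u,\epsilon):=u\psi(u-\epsilon)$, define
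$$h_B(u,\epsilon):=\chi(u)h(u,\epsilon)+\frac{1-\chi(u)}3\mathbf 1\{|\epsilon|\le B/2\}-\frac{c_0}2\,\frac{u^2}{1+u^2},$$
$$\Phi_U(u,\epsilon):=\max\{-h(u,\epsilon),0\}\,\mathbf 1\{U<|u|\le2U\}.$$

**Lemma 4.1 (Decomposition).** With $\xi:=w^2/c_0-\psi(\epsilon)w$, we have pointwise
$$\psi(u-\epsilon)v\ge h_B(u,\epsilon)-\sum_U\Phi_U(u,\epsilon)-\xi.$$
Moreover, for some $C_B\ge1$,
$$\mathbb E_\epsilon h_B\ge\tfrac{c_0}2(u^2\wedge1),\qquad|h_B|\le C_B(|u|\wedge1),\qquad|\partial_u^2h_B|\le C_B.$$

### 4.2 Bounding the Sample Error

Our concentration tool is a PAC-Bayesian inequality with Gaussian prior and posterior. The method is that of Langford and Shawe-Taylor (2002), McAllester (2003) and Catoni (2007); see Flynn (2025) for its connection with log-determinants in kernel regression. We prove the version that we need.

**Lemma 4.2 (Gaussian Smoothing).** Fix $s,\kappa,\tau>0$, and define $t(x)\ge0$ by
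$$t(x)^2:=s^2\sum_j\frac{e_j(x)^2}{1+\nu_j/\kappa}.$$
Then $t\le s$ and $Pt^2\le s^2\kappa\Gamma(\kappa)$. Let $\phi(x,z,\epsilon)$ be measurable with $|\phi|\le1$, and let $Z$ be an independent standard normal variable. With probability at least $1-e^{-\tau}$, all $f\in H$ satisfy
$$\mathbb E_ZP_n\phi(X,u+tZ,\epsilon)\le\mathbb E_ZP(\phi+\phi^2)(X,u+tZ,\epsilon)+\frac1n\Big(\frac{\|v\|^2}{2s^2}+\frac{\Gamma(\kappa)}2+\tau\Big).$$

**Proposition 4.3.** There is a constant $C$, depending also on $B$, such that with probability at least $1-2e^{-\tau}$ all $f\in H$ satisfy
$$P_nh_B(u,\epsilon)\ge\frac{c_0}8\mathcal E(f)-\frac\lambda8\|v\|^2-C\,\frac{\lambda^{-q}+\tau}n.$$

### 4.3 Bounding the Pinning Error

**Proposition 4.4.** For every $\eta\in(0,1)$ there are constants $B$ and $C$ such that, for $\tau\ge1$, with probability at least $1-e^{-\tau}$ all $f\in H$ satisfy
$$\sum_UP_n\Phi_U(u,\epsilon)\le\eta\big(\mathcal E(f)+\lambda\|f\|^2+\lambda\|v\|^2\big)+C\Big(\frac{\lambda^{-q}+\tau^2}n+\Pi\Big).$$

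The following heuristic, which is not used in the proofs, explains the exponents. Suppose that the fit has size $U$ on some region. A typical observation pulls it back with force $1/U$, while an outlier that the fit nearly interpolates can resist with force of order one. So the fit must catch one outlier for every $U$ observations.

Among $U$ observations, the outliers near height $U$ are about $1/(Up(U))\asymp U^a$ apart. Moving the fit by this distance adds $\mu U^{2a}$ to $n\lambda\|f\|^2$, and the outlier can compensate about $U$ of this in (4), after multiplication by $n$. Pinning therefore needs $U^{1-2a}\gtrsim\mu$, which means $a<1/2$ and $U\gtrsim U_-$. It also needs $\mu U$ outliers to resist the ridge penalty, and the capacity assumption provides enough degrees of freedom only if $U\lesssim U_+$. By (2), both conditions can hold exactly when $\lambda\lesssim\lambda_c$.

## 5 Proofs

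The proofs follow the order of the statements. Those in Section 5.3 do not depend on Section 5.2.

### 5.1 Proofs Related to Section 2

**Proof of Lemma 2.4.** By Khintchine's representation of unimodal laws, $\epsilon$ is distributed as $RV$, where $R>0$ is independent of $V$ and $V$ is uniform on $[-1,1]$. For $u>0$, the inequality $\log x\ge1-1/x$ gives
$$g(u)=\mathbb E\,\frac1{4R}\log\frac{1+(u+R)^2}{1+(u-R)^2}\ge\mathbb E\,\frac u{1+(u+R)^2}.$$
Since $1+(u+R)^2\le(1\vee u^2)(1+(1+R)^2)$ and $g$ is odd, the claim holds with $c_0:=\frac16\wedge\mathbb E[(1+(1+R)^2)^{-1}]$. ∎

**Proof of Lemma 2.5.** The loss is $1$-Lipschitz, so
$$J(f)\ge J(0)-\|f\|+\lambda\|f\|^2\ge J(0)-1/(4\lambda).$$
The gradient is $4$-Lipschitz, so each step lowers $J$ by at least $\|\nabla J\|^2/8$. One of the first $N$ iterates therefore has $\|\nabla J\|^2\le2/(\lambda N)$. For $N=2n^3$ this is at most $\lambda/n$. ∎

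### 5.2 Proofs Related to Section 3

#### 5.2.1 Proofs Related to Section 3.1

**Proof of Theorem 3.1.** Let $f_0$ attain $A(\lambda)$. By symmetry $P\xi=Pw^2/c_0$, and clearly $|\xi|\le C(1+\|w\|_\infty)|w|$. We also have $\|w\|_\infty\le\|f_0\|+M$ and $1/n\le\lambda$. Bernstein's inequality therefore gives, with probability at least $1-e^{-\tau}$,
$$P_n\xi\le C\Big(Pw^2+\frac{(1+\|w\|_\infty)^2\tau}n\Big)\le C\tau\Big(A(\lambda)+\frac1n\Big).$$
Apply Proposition 4.4 with $\eta=c_0/16$, and apply Proposition 4.3 with the resulting $B$. Insert these three bounds into Lemma 4.1 and then into (4). With probability at least $1-4e^{-\tau}$, the quantity
$$\frac{c_0}{16}\mathcal E(f)+\Big(\frac12-\eta\Big)\lambda\|f\|^2+\Big(\frac14-\eta\Big)\lambda\|v\|^2$$
is then bounded by the right side of (3) for all $f\in H$. ∎

#### 5.2.2 Proofs Related to Section 3.2

**Proof of Theorem 3.2.** We construct a box in $H$ on whose boundary the outward derivative of $J$ is positive.

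*Step 1: a double well.* The function $g$ is smooth. By Lemma 2.4, it is positive on $(0,\infty)$ and $g'(0)>0$. By dominated convergence, $g$ and $g'$ vanish at infinity. We can thus choose $0<y_1<y_2$ with $g(y_2)<g(y_1)$ and $|g'(y_2)|<g'(y_1)$. Put
$$y_0:=\frac{y_1+y_2}2,\qquad r:=\frac{y_2-y_1}2,\qquad\rho:=r\big(g(y_1)-g(y_2)\big)>0,$$
$$\Theta(z):=\rho z+rg(y_0+rz)-rg(y_0-rz).$$
Then $\Theta(\pm1)=0$ and $\Theta'(\pm1)=\rho+r^2(g'(y_1)+g'(y_2))>0$.

*Step 2: parameters.* We choose, in this order, a large $K\ge1$, a small $c_1\le1/3$, a small $c$ and a large $n_0$. Set
$$U:=c_1\min\{U_+,\lambda^{-1/2}\},\qquad T:=KU^a,\qquad m:=U/K^2,$$
$$N:=\lceil K^2\mu U\rceil,\qquad L:=\lceil\log_2(8T)\rceil,\qquad m_\ell:=2^{-\ell}m.$$
Then $\mu U^2\le mN\le2\mu U^2$ and $8T\le2^L\le16T$.

By (2), $U_+/U_-\ge1/c$. Since $\theta\ge2/(3-2a)$, we also have
$$\frac{\lambda^{-1/2}}{U_-}=\Big(\frac{n^{-2/(3-2a)}}\lambda\Big)^{\frac12+\frac1{1-2a}}\ge\frac1c.$$
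Hence $U^{1-2a}\ge(c_1/c)^{1-2a}\mu$, and for small $c$ we obtain
$$\mu T^2\le\rho m/2.\tag{5}$$
Moreover, $1/n\le\lambda\le\lambda_c$ implies $c_1n^{q/(2-2a+q)}\le U\le\sqrt n$. Since $0<a<1/2$, both $T$ and $m/T^2$ are bounded below by positive powers of $n$. All limits below are as $n\to\infty$, uniformly in $\lambda$.

*Step 3: the kernel.* The set $\mathcal X$ consists of

- *sensors* $x_j$ for $1\le j\le N$, each of mass $m/n$;
- *switch points* $x_{j\ell}^+$ and $x_{j\ell}^-$ for $1\le j\le N$ and $1\le\ell\le L$, each of mass $m_\ell/n$;
- a point $x_0$ carrying the remaining mass.

This is possible because $3mN/n\le6\lambda U^2<1$. The space $H$ has coordinates $(b,(z_{j\ell}))$. The corresponding function and its norm are given by $f(x_0)=0$ and
$$f(x_j)=b+\sum_\ell T2^{-\ell}z_{j\ell},\qquad f(x_{j\ell}^\pm)=\frac{y_0b}U\pm rz_{j\ell},$$
$$\|f\|^2:=2b^2+\sum_{j,\ell}\frac{\rho m_\ell}\mu z_{j\ell}^2.$$
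By (5), for large $n$,
$$k(x_j,x_j)\le\frac12+\frac{\mu T^2}{\rho m}\le1,\qquad k(x_{j\ell}^\pm,x_{j\ell}^\pm)\le\frac{y_0^2}{2U^2}+\frac{r^22^L}{2T^2}\le1.$$

In the normalized coordinate basis, the diagonal entry of $\Sigma$ for $b$ is at most $1$. The entry for $z_{j\ell}$ is
$$\frac\lambda\rho\big(T^22^{-\ell}+2r^2\big)\le\frac{2\lambda}\rho T^22^{-\ell}$$
for large $n$. Hadamard's determinant inequality and $\log(1+x)\le x^q/q$ give
$$\Gamma(\kappa)\le q^{-1}\kappa^{-q}\big(1+CN(\lambda T^2)^q\big).$$
Here $N(\lambda T^2)^q\le2K^4(U/U_+)^{1+2aq}\le2K^4c_1$. For small $c_1$, Assumption 2.3 therefore holds with $c_q=2/q$.

*Step 4: the box.* Since $f^*=0$, we have $Y_i=\epsilon_i$. The sums $\sum_\ell T2^{-\ell}s_\ell$ with $s_\ell\in\{-1,1\}$ approximate every point of $[-T,T]$ within $T2^{-L}\le1/8$.

If sensor $x_j$ has observations with $|\epsilon_i-U|\le T$, select one of them as its *anchor*, and choose signs $s_{j\ell}$ such that
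$$\Big|U+\sum_\ell T2^{-\ell}s_{j\ell}-\epsilon_i\Big|\le\frac18.$$
Otherwise choose the signs so that $|\sum_\ell T2^{-\ell}s_{j\ell}|\le1/8$. With $d_\ell:=2^{\ell/2}/(20T)$, define
$$\mathcal B:=\big\{|b-U|\le1/2\ \text{ and }\ |z_{j\ell}-s_{j\ell}|\le d_\ell\text{ for all }j,\ell\big\}.$$
We have $\sum_\ell T2^{-\ell}d_\ell\le1/8$ and $\max_\ell d_\ell\to0$. On $\mathcal B$, every sensor satisfies $|f(x_j)-U|\le T+1$, and a sensor without an anchor satisfies $|f(x_j)-U|\le3/4$. Consequently, for an observation at $x_j$,
$$|\psi(f(x_j)-\epsilon_i)|\le\frac2{|\epsilon_i-U|}\quad\text{if }|\epsilon_i-U|>3T\text{ or }x_j\text{ has no anchor.}\tag{6}$$
The tail assumption gives, for large $n$ and with constants independent of $K$,
$$\mathbb P(|\epsilon-U|\le T)\asymp\mathbb P(|\epsilon-U|\le3T)\asymp\frac KU,\tag{7}$$
$$\mathbb E\Big[\frac{2\cdot\mathbf 1\{|\epsilon-U|>T\}}{|\epsilon-U|}\Big]\le\frac4U+4p(U/2)\log U\le\frac5U.\tag{8}$$

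*Step 5: the faces $z_{j\ell}=s_{j\ell}\pm d_\ell$.* Let $F:=nJ/2$. Then
$$\partial_{z_{j\ell}}F=\Theta_{j\ell}(b,z_{j\ell})+T2^{-\ell}\sum_{i:X_i=x_j}\psi(f(x_j)-\epsilon_i),$$
where
$$\Theta_{j\ell}(b,z):=\rho m_\ell z+r\sum_{i:X_i=x_{j\ell}^+}\psi\Big(\frac{y_0b}U+rz-\epsilon_i\Big)-r\sum_{i:X_i=x_{j\ell}^-}\psi\Big(\frac{y_0b}U-rz-\epsilon_i\Big).$$
Note that $\mathbb E\,\Theta_{j\ell}(U,z)=m_\ell\Theta(z)$. With probability tending to one, the following statements hold for all $j$ and $\ell$:

- (a) At most $3m_\ell$ observations fall on $\{x_{j\ell}^+,x_{j\ell}^-\}$.
- (b) We have $|\Theta_{j\ell}(U,z)-m_\ell\Theta(z)|\le\sqrt{m_\ell}\log n$ for the four values $z=\pm1\pm d_\ell$.
- (c) We have $\sum_{i:X_i=x_j}|\psi(f(x_j)-\epsilon_i)|\le3\log n$ throughout $\mathcal B$.

Indeed, $m_\ell\ge m/(16T)\ge\log^2n$. By Bernstein's inequality, each of the polynomially many statements in (a) and (b) thus fails with probability at most $2\exp(-c'\log^2n)$ for some $c'>0$.

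For (c), use (6) to bound each summand by $1/2$ if $|\epsilon_i-U|\le3T$, and by $2/|\epsilon_i-U|$ otherwise. This gives a sum of independent $[0,1]$-valued variables that does not depend on $f$. Its mean is $O(1)$ by (7) and (8). By Chernoff's bound it exceeds $3\log n$ with probability $O(n^{-3})$, and a union bound over $j$ applies.

By (a), replacing $U$ by $b$ changes $\Theta_{j\ell}$ by at most $Cm_\ell/U$. On the face $z_{j\ell}=s_{j\ell}\pm d_\ell$ we therefore have
$$\pm\partial_{z_{j\ell}}F\ge m_\ell d_\ell\Big(\frac{\Theta'(1)}2-\frac{20T\log n}{\sqrt m}-\frac{CT}U-\frac{60T^2\log n}m\Big)>0$$
for large $n$.

*Step 6: the faces $b=U\pm1/2$.* Consider the observations at sensors, and define:

- $N_1$, the number of those with $|\epsilon_i-U|\le T$;
- $N_2$, the number of pairs at a common sensor whose responses both lie within $3T$ of $U$;
- $R$, the sum of $2/|\epsilon_i-U|$ over those with $|\epsilon_i-U|>T$.

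By (7) and (8),
$$\mathbb EN_1\asymp K\mu U,\qquad\mathbb EN_2\le N(CmK/U)^2\le C'\mu U,\qquad\mathbb ER\le10\mu U.$$
Apply Chebyshev's inequality to the binomial variable $N_1$ and Markov's inequality to $N_2+R$. There are $c_2,C_2>0$, independent of $K$, such that with probability at least $1-\delta/2-o(1)$,
$$N_1\ge c_2K\mu U,\qquad N_2+R\le C_2\mu U/\delta.$$

We now examine the terms of $\partial_bF$ on the face $b=U\pm1/2$. There are at least $N_1-N_2$ anchors. Each has $\pm(f(x_j)-\epsilon_i)\in[1/4,3/4]$, so it contributes at least $1/5$ to $\pm\partial_bF$. At most $N_2$ further sensor observations are not covered by (6), and those covered by (6) contribute at most $R$ in absolute value. The penalty contributes $2\mu b\le3\mu U$. By (a), the switch points contribute at most $3mNy_0/(2U)\le3y_0\mu U$ in absolute value. Hence
$$\pm\partial_bF\ge\frac{N_1-N_2}5-\frac{N_2}2-R-3(1+y_0)\mu U\ge\Big(\frac{c_2K}5-\frac{C_2}\delta-3-3y_0\Big)\mu U.$$
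This is positive for large $K$.

*Step 7: conclusion.* For large $n$, the conclusions of Steps 5 and 6 hold together with probability at least $1-\delta$. A minimizer $f$ of $J$ over the compact box $\mathcal B$ is then an interior point, and hence a local minimizer in $H$. It satisfies $f(x_j)\ge U-T-1\ge1$ for all $j$. Therefore
$$P_X(f\ge1)\ge mN/n\ge\lambda U^2=c_1^2\min\{\lambda U_+^2,1\}.\qquad∎$$

#### 5.2.3 Proofs Related to Section 3.3

**Proof of Corollary 3.3.** We have $\lambda\ge Cn^{-\theta}\ge1/n$, so Theorem 3.1 applies with $\Pi=0$. The claim follows from (3) and (1). ∎

**Proof of Theorem 3.4.** Cover $[0,1]^d$ by at most $(2/\gamma)^d$ disjoint half-open cubes $Q$ of side $\gamma$. We use three standard facts.

(G1) There is $f_0\in H$ with $\|f_0\|^2\le C\gamma^{-d}$ and $|w|\le C\gamma^\alpha$ on $[0,1]^d$. To obtain it, multiply $f^*$ by a smooth cutoff equal to $1$ on $[0,1]^d$ and convolve with a Gaussian (Eberts and Steinwart, 2013; Wen et al., 2025, proof of Proposition 4.4).

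(G2) We have $\sum_Q\sup_Q|v|^2\le C\|v\|^2$. Dilation is an isometry between Gaussian RKHSs, so we may take $\gamma=1$. The Fourier representation of the norm shows that $H$ embeds into $W^{d,2}(\mathbb R^d)$. Now sum Sobolev's inequality over the unit cubes.

(G3) For $\varepsilon<1/2$, the unit ball of $H$ restricted to $Q$ has an $\varepsilon$-net in the supremum norm whose log-cardinality is at most $C\log^{d+1}(1/\varepsilon)$. After dilation, this is Lemma 4.5 of van der Vaart and van Zanten (2009).

If $\|f\|>1/\lambda$, then $\|\nabla J(f)\|\ge2\lambda\|f\|-1\ge1$ and the claim is trivial. We may thus assume $\|v\|\le R:=Cn^d$.

Fix $Q$ and $v$. Put $V_Q:=1+\sup_Q|v|$ and $G:=\psi(u-\epsilon)v\mathbf 1_Q$, so that $|G|\le V_Q$. For $|u|\ge1$, splitting at $|\epsilon|=|u|/2$ gives
$$\mathbb E_\epsilon\psi(u-\epsilon)^2\le\frac4{u^2}+p(u/2)\int\psi^2\le\frac C{|u|},$$
because $p(u/2)\le1/|u|$ by unimodality. Since $w$ is bounded, $\mathbb E_\epsilon\psi(u-\epsilon)^2\le C/(1+|v|)$ for all $v$. Hence
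$$PG^2\le CV_Q\,P[(v^2\wedge1)\mathbf 1_Q].$$
By Lemma 2.4 and $|g(u)|\le|u|\wedge1$, we have on $Q$
$$\mathbb E_\epsilon G=ug(u)-wg(u)\ge\frac{c_0}4(v^2\wedge1)-Cw^2.$$
Bernstein's inequality now shows that, with probability at least $1-e^{-\tau}$,
$$P_nG\ge\frac{c_0}8P[(v^2\wedge1)\mathbf 1_Q]-C\gamma^{2\alpha}P_X(Q)-\frac{CV_Q\tau}n.\tag{9}$$

On each cube, apply (9) to a $1/(nR)$-net of $\{\|v\|\le R\}$. By (G3), the choice $\tau=C\Lambda$ makes the total failure probability at most $1/n$. Passing from a net point to $v$ changes the two means in (9) by $O(1/n)$ and changes $V_Q$ by at most a factor of two. So (9) holds for all $Q$ and all $\|v\|\le R$, with a larger constant.

By (G2) and the Cauchy–Schwarz inequality, $\sum_QV_Q\le C\gamma^{-d}+C\gamma^{-d/2}\|v\|$. Summing (9) over the cubes gives
$$P_n[\psi(u-\epsilon)v]\ge\frac{c_0}8P(v^2\wedge1)-C\gamma^{2\alpha}-\frac\lambda4\|v\|^2-C\gamma^{-d}\Big(\frac\Lambda n+\frac{\Lambda^2}{n^2\lambda}\Big).$$
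Insert this into (4), which needs no assumption on the noise. The first claim follows from (G1) and the inequalities $\mathcal E(f)\le2P(v^2\wedge1)+2Pw^2$ and $\Lambda/n\le\lambda+\Lambda^2/(n^2\lambda)$. The second claim follows from (1). ∎

### 5.3 Proofs Related to Section 4

**Proof of Lemma 4.1.** Since $|\psi(u-\epsilon)+\psi(\epsilon)|\le|u|\wedge1$ and $u^2\wedge1\le2u^2/(1+u^2)$,
$$\psi(u-\epsilon)w\le-\psi(\epsilon)w+(|u|\wedge1)|w|\le\xi+\frac{c_0}2\,\frac{u^2}{1+u^2}.$$
If $|u|>B$ and $|\epsilon|\le B/2$, then $u-\epsilon$ has the sign of $u$ and $1\le|u-\epsilon|\le3|u|/2$, so $h\ge1/3$. Hence
$$(1-\chi)\big(h-\tfrac13\mathbf 1\{|\epsilon|\le B/2\}\big)\ge-\sum_U\Phi_U.$$
Together with $\psi(u-\epsilon)v=h-\psi(u-\epsilon)w$, these two bounds give the decomposition.

The lower bound on $\mathbb E_\epsilon h_B$ follows from Lemma 2.4, $S(B/2)\le1/2$ and $c_0\le1/6$. The remaining bounds hold because $\psi$, $\psi'$ and $\psi''$ are bounded, $\chi$ has compact support, and $\chi=1$ on $[-B,B]$. ∎

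**Proof of Lemma 4.2.** The bounds on $t$ follow from $\sum_je_j(x)^2=k(x,x)\le1$ and $y/(1+y)\le\log(1+y)$.

For a real sequence $\vartheta$, let $F_\vartheta(x):=\sum_j\vartheta_je_j(x)$ if the series converges, and $F_\vartheta(x):=0$ otherwise. Put $\phi_\vartheta(x,\epsilon):=\phi(x,w(x)+F_\vartheta(x),\epsilon)$. Consider the product measures
$$\pi:=\bigotimes_j\mathcal N(0,s^2),\qquad\pi_f:=\bigotimes_j\mathcal N\Big(\langle v,e_j\rangle,\frac{s^2}{1+\nu_j/\kappa}\Big).$$
For each $x$, the series converges $\pi_f$-almost surely, and $w(x)+F_\vartheta(x)$ has the law $\mathcal N(u(x),t(x)^2)$. Summing over coordinates gives
$$\mathrm{KL}(\pi_f\|\pi)\le\frac{\|v\|^2}{2s^2}+\frac{\Gamma(\kappa)}2.$$

Let $\Xi(\vartheta):=nP_n\phi_\vartheta-nP(\phi_\vartheta+\phi_\vartheta^2)$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\Xi(\vartheta)}\le1$. By Fubini's theorem and Markov's inequality, $\int e^\Xi\,d\pi\le e^\tau$ with probability at least $1-e^{-\tau}$. On this event, the Donsker–Varadhan inequality gives $\int\Xi\,d\pi_f\le\mathrm{KL}(\pi_f\|\pi)+\tau$ for every $f$. ∎

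**Proof of Proposition 4.3.** Let $c_B:=c_0/(4C_B^2)$ and $\phi:=-c_Bh_B$. By Lemma 4.1, $|\phi|\le1$ and
$$\mathbb E_\epsilon(\phi+\phi^2)(z,\epsilon)\le-\frac{c_Bc_0}4(z^2\wedge1).$$
Lemma 4.2 with $\kappa=\lambda$ and $s^2=4/(c_B\mu)$ yields
$$\mathbb E_ZP_nh_B(u+tZ,\epsilon)\ge\frac{c_0}4\,\mathbb E_ZP[(u+tZ)^2\wedge1]-\frac\lambda8\|v\|^2-\frac{\Gamma(\lambda)+\tau}{c_Bn}.$$
By Taylor's formula, the left side is at most $P_nh_B(u,\epsilon)+C_BP_nt^2/2$. On the right side,
$$\mathbb E_ZP[(u+tZ)^2\wedge1]\ge\mathcal E(f)/2-Pt^2.$$
Finally, $Pt^2\le4\Gamma(\lambda)/(c_Bn)$ and $t^2\le s^2\le4/c_B$. Chernoff's bound gives $P_nt^2\le2Pt^2+s^2\tau/n$ with probability at least $1-e^{-\tau}$. Assumption 2.3 completes the proof. ∎

**Proof of Proposition 4.4.** We write $C_0$ for constants that do not depend on $\eta$ or $B$. It suffices to prove the claim with $C_0\eta$ in place of $\eta$.

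*Step 1: a bound at each level.* Let $S_U:=S(U/2)$. Then $S_U\le C_0U^{-a}$, and unimodality gives $p(U)\le S_U/U$. For each level we will specify deterministic numbers $\omega_U,\kappa_U>0$. Let $t=t_U$ be the function of Lemma 4.2 for
$$s^2=\frac U{\mu\omega_U},\qquad\kappa=\kappa_U.$$
With the convention $1/0=\infty$, define
$$\phi(x,z,\epsilon):=\min\Big\{1,\frac1{(|\epsilon-z|-t(x))_+}\Big\}\,\mathbf 1\{|\epsilon|>U\}\,\mathbf 1\{U-t(x)<|z|\le2U+t(x)\}.$$
The inequality $h(u,\epsilon)<0$ forces $|\epsilon|>|u|$. Thus $\Phi_U(u,\epsilon)\le2U\phi(x,z,\epsilon)$ whenever $|z-u|\le t(x)$. Since $\mathbb P(|Z|\le1)\ge1/2$, we obtain
$$\Phi_U(u,\epsilon)\le4U\,\mathbb E_Z\phi(x,u+tZ,\epsilon).$$

Split the integral over $\epsilon$ according to whether $|\epsilon-z|\le t+U$. The product of the first two factors of $\phi$ then has mean at most
$$p(U)(2t+2+2\log U)+\frac{S(U)}U\le\frac{5S_U}U(t+\log U).$$
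Let $I_U:=\{x:U/2<|u(x)|\le4U\}$. For $x\notin I_U$, the last factor of $\phi(x,u+tZ,\epsilon)$ vanishes unless $t(1+|Z|)\ge U/2$. For every integer $m\ge1$, Markov's inequality with exponents $m$ and $m+1$ gives
$$(t+\log U)\,\mathbb P_Z\big(t(1+|Z|)\ge U/2\big)\le C_m\,t^{m+1}U^{-m}.$$

Apply Lemma 4.2 with $\tau+\log U$ in place of $\tau$, and use $\phi^2\le\phi$. Since $\sum_U1/U\le1$, with probability at least $1-e^{-\tau}$ we have, for all levels and all $f$,
$$\begin{aligned}P_n\Phi_U\le{}&40S_U\log U\cdot P_X(I_U)+\frac{4U(\tau+\log U)}n+2\omega_U\lambda\|v\|^2\\&+40S_UP[t\mathbf 1_{I_U}]+C_mS_U\frac{Pt^{m+1}}{U^m}+\frac{2U\Gamma(\kappa_U)}n.\end{aligned}\tag{10}$$

Because $B\ge2M$, the function $\Phi_U$ vanishes identically unless $U\le2\|f\|$. We sum (10) over these levels only. Note that $\sum_UP_X(I_U)\le3\mathcal E(f)$.

The logarithmic moment implies $S_U\log U\to0$. For large $B$, the first term of (10) therefore sums to at most $\eta\mathcal E(f)$. Since $1/n\le\lambda$, for large $B$ the second term sums to at most
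$$\frac{16\tau\|f\|}n+\frac{22\log B}B\,\frac{\|f\|^2}n\le2\eta\lambda\|f\|^2+\frac{64\tau^2}{\eta n}.$$
The choices below satisfy $\sum_U\omega_U\le C_0\eta$, which handles the third term. It remains to sum the second line of (10).

*Step 2: low levels.* Put $W:=\infty$ if $a>1/2$, and $W:=\eta^{3/(1-2a)}U_-$ if $a<1/2$. For $U\le W$, choose
$$\omega_U:=U^{-1/2}+\frac{U^{1-2a}}{\eta^2\mu},\qquad\kappa_U:=\lambda U^{2/q},\qquad m:=\lceil4+8/q\rceil.$$
If $a<1/2$, then $\sum_{U\le W}U^{1-2a}\le C_0\eta^3\mu$. If $a>1/2$, then $\sum_UU^{1-2a}\le C_0B^{1-2a}$, and $\mu\ge1$. In both cases $\sum_{U\le W}\omega_U\le C_0\eta$ for large $B$.

The definition of $\omega_U$ gives $s\le\eta U^a$ and $s^2\le U^{3/2}/\mu$. The first bound yields $S_Ut\le C_0\eta$. The second bound and Assumption 2.3 yield $t\le U^{3/4}$ and $Pt^2\le c_qU^{2/q}\lambda^{-q}/n$. Hence
$$\frac{Pt^{m+1}}{U^m}\le U^{-m/4}Pt^2\le\frac{c_q\lambda^{-q}}{nU},\qquad\frac{U\Gamma(\kappa_U)}n\le\frac{c_q\lambda^{-q}}{nU}.$$
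Over the low levels, the second line of (10) thus sums to at most $C_0\eta\mathcal E(f)+C\lambda^{-q}/n$. This finishes the proof for $a>1/2$.

*Step 3: high levels.* Let $a<1/2$ and $r:=(1-2aq)/2\in(0,1/2]$. For $U>W$, choose
$$\omega_U:=\eta\min\{U/U_+,\,U_+/U\}^r,\qquad\kappa_U:=\lambda U^{2a},\qquad m:=1.$$
These weights again sum to at most $C_0\eta$. Put
$$\Delta_U:=\frac{\lambda^{-q}U^{1-2aq}}n=\lambda U_+^2(U/U_+)^{2r}.$$
Assumption 2.3 gives
$$\frac{U\Gamma(\kappa_U)}n\le c_q\Delta_U,\qquad Pt^2\le\frac{c_qU^{2a}\Delta_U}{\omega_U}.$$
Moreover, $S_UP[t\mathbf 1_{I_U}]\le\eta P_X(I_U)+S_U^2Pt^2/\eta$. Both $S_U^2$ and $S_U/U$ are at most $C_0U^{-2a}$, and $\omega_U\le1$. The second line of (10) is therefore at most
$$40\eta P_X(I_U)+C_\eta\,\lambda U_+^2\max\{(U/U_+)^r,(U/U_+)^{3r}\},\tag{11}$$
where $C_\eta$ depends on $\eta$. The first term of (11) sums to at most $120\eta\mathcal E(f)$.

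Let $K\ge1$. For $U>KU_+$, the second term of (11) is at most $C_\eta K^{-1/2}\lambda U^2$, because $3r\le3/2$. We choose $K$ so large that its sum over $KU_+<U\le2\|f\|$ is at most $\eta\lambda\|f\|^2$.

The remaining levels satisfy $W<U\le KU_+$. Their contribution is bounded by a geometric series with sum at most $C\lambda U_+^2$. By (2), there are no such levels when $\lambda\ge C\lambda_c$ for a sufficiently large $C$. Their contribution is therefore at most $C\Pi$. ∎

## 6 Conclusion

For general kernels, a logarithmic moment does not protect the stationary points of KCRR over the whole range $\lambda\ge1/n$, and the dividing tail index is $1/2$. Above it, all stationary points satisfy the classical oracle inequality. Below it, this is guaranteed only when $\lambda\gtrsim\lambda_c$, and otherwise outliers can pin a local minimizer whose error we have determined up to constants. The Gaussian kernel avoids this effect for every symmetric unimodal noise.

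Our lower bound is a worst-case statement. Its kernel depends on $n$ and $\lambda$, and it does not say that a given initialization reaches the bad minimizer. At tail index exactly $1/2$, our results give the classical inequality for $\lambda\ge n^{-1+\varepsilon}$, for every fixed $\varepsilon>0$ and large $n$, and they leave the range closer to $1/n$ open.
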